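# $\ell_{1,p}$-Norm Regularization: The Exact Error Bound Exponent of Every Instance, and Linear Convergence for Every $p$

Claude

*Autonomous unpublished manuscript*

## Abstract

Zhou, Zhang and So showed that $\ell_{1,p}$-regularized problems satisfy an error bound condition when $p\in[1,2]$ or $p=\infty$, and that the condition can fail when $p\in(2,\infty)$. Later work found the worst-case Hölder exponent in the latter range. We determine the exact exponent of every individual instance, allowing overlapping groups and a different $p$ in each group. For a common $p\in(2,\infty)$, the exponent is either $1$ or $1/(p-1)$, and a polyhedral criterion decides which. For almost every design matrix it equals $1$, simultaneously for all losses and regularization parameters. We also prove that every proximal gradient sequence converges either linearly or with objective gap $\Theta(k^{-p/(p-2)})$. The slow rate occurs on an open set of initial points whenever the error bound condition fails. Finally, we give a first-order method that converges linearly on every instance, for every $p\in[1,\infty]$.

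## 1. Introduction

Penalizing a sum of norms is a standard way of selecting variables in groups (Yuan & Lin, 2006; Vogt & Roth, 2012). It leads to the problem

$$\min_{x\in\mathbb R^n}F(x):=f(x)+P(x),\qquad P(x)=\sum_{J\in\mathcal J}\omega_J\|x_J\|_{p_J}.\tag{1}$$

Here $f$ is smooth and convex, $\omega_J>0$, $p_J\in[1,\infty]$, and $\mathcal J$ is a finite family of non-empty sets whose union is $\{1,\dots,n\}$. The groups may overlap or repeat. The $\ell_{1,p}$-regularizer is the case in which $\mathcal J$ is a partition and $p_J\equiv p$.

In applications $f$ is rarely strongly convex. Linear convergence of first-order methods is then usually derived from an error bound (EB) condition, which bounds the distance to the solution set by a multiple of the proximal residual. For the $\ell_{1,p}$-regularizer, the cases $p\in\{1,2,\infty\}$ go back to Luo & Tseng (1992), Tseng (2010) and Zhang et al. (2013). Zhou, Zhang & So (2015) proved the EB condition for all $p\in[1,2]\cup\{\infty\}$. For each $p\in(2,\infty)$ they gave a two-dimensional counterexample, on which they observed numerically that the proximal gradient (PG) method is sublinear.

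Subsequent work on $p\in(2,\infty)$ has sought weaker bounds that hold for the whole class. Lindstrom, Lourenço & Pong (2021) obtained a Kurdyka–Łojasiewicz exponent for regularized least squares that depends on the length of a facial reduction. Yi, Li & Pong (2026) removed this dependence, in a framework that also admits polynomial and polyhedral terms. They showed that the objective grows at least like the $p$-th power of the distance to the solution set, and that this is tight on the example of Zhou et al. Such growth gives the upper bound $O(k^{-p/(p-2)})$ for the PG method (Garrigos et al., 2023), and a better polynomial rate with acceleration and restarts (Roulet & d'Aspremont, 2020). These worst-case results leave open which instances satisfy the EB condition, whether intermediate exponents occur, and whether slow convergence can be avoided.

We answer these questions with three contributions.

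1. **The exponent of every instance.** We define an order $r^*\ge2$ by a polyhedral condition at a single solution, and prove that the best error bound exponent is exactly $1/(r^*-1)$ (Theorem 1). Thus the EB condition holds if and only if $r^*=2$. This contains the theorem of Zhou et al. and, for problem (1), the growth bound of Yi et al.
2. **Almost every design.** For any exponents $p_J$ and almost every design matrix, the EB condition holds for all losses and all regularization parameters at once (Theorem 2).
3. **Exact and linear rates.** We classify the possible rates of all PG sequences, with matching upper and lower bounds in the sublinear case (Theorem 3). We then give a method that uses two gradients and two proximal steps per iteration and converges linearly on every instance (Theorem 4).

As in Zhou et al. (2015), the constants depend on the instance and the rates are asymptotic.

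We write $\|\cdot\|$ for the Euclidean norm, $\operatorname{dist}$ for the Euclidean distance, and $\operatorname{supp}x=\{i:x_i\neq0\}$. Vectors in $\mathbb R^J$ are padded with zeros when regarded as vectors in $\mathbb R^n$. The conjugate exponents of $p$ and $p_J$ are $q$ and $q_J$. The letters $c,C$ denote positive constants that may change from line to line, but do not depend on the variable point or the iteration counter. Proofs of the auxiliary lemmas are in Section 6.

## 2. Preliminaries

### 2.1. Basic Setup

We use the hypotheses of Zhou et al. (2015) throughout.

**Assumption 1.** *(a) $f(x)=h(Ax)$, where $A\in\mathbb R^{m\times n}$, and $h:\mathbb R^m\to\mathbb R$ has a Lipschitz gradient and is strongly convex on every compact convex set. (b) The solution set $\mathcal X$ of (1) is non-empty.*

Linear and logistic regression are both covered. Let $v^*$ be the optimal value, let $\Delta(x)=F(x)-v^*$, and let $L>0$ be a Lipschitz constant of $\nabla f$.

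Fix $x^*\in\mathcal X$, and put $\bar y=Ax^*$ and $\bar\xi=\nabla h(\bar y)$. By optimality, there are vectors $u^J\in\mathbb R^J$ with

$$\|u^J\|_{q_J}\le1,\qquad\langle u^J,x^*_J\rangle=\|x^*_J\|_{p_J},\qquad A^T\bar\xi+\sum_J\omega_Ju^J=0.\tag{2}$$

We fix one such family and define

$$\phi_J(z)=\|z\|_{p_J}-\langle u^J,z\rangle\ge0,\qquad K_J=\{z\in\mathbb R^J:\phi_J(z)=0\}.$$

Thus $z\in K_J$ exactly when $u^J$ is a subgradient of $\|\cdot\|_{p_J}$ at $z$.

**Proposition 1.** *For all $x\in\mathbb R^n$,*

$$\Delta(x)=\big[h(Ax)-h(\bar y)-\langle\bar\xi,Ax-\bar y\rangle\big]+\sum_J\omega_J\phi_J(x_J).\tag{3}$$

*Moreover, $\mathcal X=\{x:Ax=\bar y,\ x_J\in K_J\text{ for all }J\}$, and this set is compact.*

**Proof.** By (2), $\langle\bar\xi,Ax-\bar y\rangle=P(x^*)-\sum_J\omega_J\langle u^J,x_J\rangle$, which gives (3). All terms in (3) are non-negative, and the bracket vanishes exactly when $Ax=\bar y$. This describes $\mathcal X$. The norm $P$ is constant on the closed set $\mathcal X$, so $\mathcal X$ is compact. □

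Let $S=\bigcup_{x\in\mathcal X}\operatorname{supp}x$. A convex set covered by finitely many hyperplanes lies in one of them. Hence some $\hat x\in\mathcal X$ has $\operatorname{supp}\hat x=S$. We fix such a *solution of maximal support*.

### 2.2. Error Bound Condition

For $\alpha>0$, let

$$T_\alpha(x)=\operatorname{prox}_{\alpha P}(x-\alpha\nabla f(x)),\qquad\operatorname{prox}_{\alpha P}(w)=\operatorname*{argmin}_z\Big\{\alpha P(z)+\tfrac12\|z-w\|^2\Big\}.$$

The *residual* is $R(x)=T_1(x)-x$. It is Lipschitz continuous and vanishes exactly on $\mathcal X$.

**Definition 1.** Problem (1) has an *error bound with exponent $\gamma>0$* if, for some $\kappa>0$,

$$\operatorname{dist}(x,\mathcal X)\le\kappa\|R(x)\|^\gamma$$

on a neighborhood of $\mathcal X$. The *EB condition* is the case $\gamma=1$.

Since $R$ is Lipschitz, no exponent larger than $1$ is possible.

### 2.3. Polyhedra and Proximal Steps

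We use Hoffman's (1952) bound in the following form.

**Lemma 1.** *Let $M_1,\dots,M_N$ be linear maps and $\mathcal C_1,\dots,\mathcal C_N$ polyhedra such that $\mathcal C=\{x:M_ix\in\mathcal C_i\text{ for all }i\}$ is non-empty. Then there is $\theta>0$ with $\operatorname{dist}(x,\mathcal C)\le\theta\sum_i\operatorname{dist}(M_ix,\mathcal C_i)$ for all $x$.*

For all $x$ and all $\alpha>0$ we have

$$\|T_\alpha(x)-x\|\le\alpha\operatorname{dist}(0,\partial F(x)),\qquad\Delta(x)\le\operatorname{dist}(0,\partial F(x))\operatorname{dist}(x,\mathcal X).\tag{4}$$

The first inequality holds because the proximal map is nonexpansive and $x=\operatorname{prox}_{\alpha P}(x-\alpha\nabla f(x)+\alpha w)$ for $w\in\partial F(x)$. The second is the subgradient inequality.

If $\alpha\le1/L$, then $T_\alpha$ is a composition of two nonexpansive maps, and

$$2\alpha\big(F(T_\alpha(x))-F(z)\big)\le\|x-z\|^2-\|T_\alpha(x)-z\|^2\quad\text{for all }x,z;\tag{5}$$

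see Beck & Teboulle (2009, Lemma 2.3).

## 3. A Necessary and Sufficient Condition for the EB Condition

Call a group $J$ *curved* if $1<p_J<\infty$ and $\hat x_J\ne0$. Let $P'(\hat x;d)$ denote the one-sided directional derivative.

**Definition 2.** A vector $d\in\mathbb R^n$ is a *flat direction* if

- (F1) $Ad=0$ and $P'(\hat x;d)=0$;
- (F2) $d_{J\cap S}$ is a scalar multiple of $\hat x_{J\cap S}$ for every curved $J$;
- (F3) $d_{J\setminus S}\ne0$ for at least one curved $J$.

Its *order* is $r(d)=\min\{p_J:J\text{ curved},\ d_{J\setminus S}\ne0\}$. The *order of the instance* is

$$r^*=\max\big(\{2\}\cup\{r(d):d\text{ flat}\}\big).$$

We will show that $r^*$ determines the error bound exponent. For an isolated solution, quadratic growth has a general characterization by second subderivatives (Rockafellar & Wets, 1998, Theorem 13.24). Here the solution need not be isolated, and we need all orders of growth.

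Like Zhou et al. (2015) and Zhou & So (2017), we combine estimates for single groups by a polyhedral error bound. The new step is to apply this bound to a family of polyhedra that contain $\mathcal X$.

We begin with one group. The next lemma is a close relative of the $p$-cone estimates of Lindstrom et al. (2021), who identified the role of zero entries in the dual vector.

**Lemma 2.** *Let $p\in[1,\infty]$, $\|u\|_q\le1$, $\phi(z)=\|z\|_p-\langle u,z\rangle$ and $K=\phi^{-1}(0)$. Put $\pi=p$ if $2<p<\infty$, and $\pi=2$ otherwise.*

*(i) $K$ is a polyhedral cone, which is $\{0\}$ if $\|u\|_q<1$. For all $z$,*
$$\operatorname{dist}(z,K)\le C\phi(z)^{1/\pi}\|z\|^{1-1/\pi}.$$

*(ii) Suppose that $1<p<\infty$ and $\|u\|_q=1$. Then $K=\mathbb R_+v$, where $v_i=\operatorname{sgn}(u_i)|u_i|^{q-1}$. The polyhedral cone $\widehat K=K+\{w:w_i=0\text{ for }i\in\operatorname{supp}u\}$ satisfies, for all $z$,*
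$$\operatorname{dist}(z,\widehat K)\le C\phi(z)^{1/2}\|z\|^{1/2}.$$

We write $\pi_J$ and $\widehat K_J$ for these objects in group $J$. For $\bar x\in\mathcal X$ and $s\ge2$, define

$$\mathcal J_s(\bar x)=\{J:\bar x_J\ne0,\ s<p_J<\infty\},$$

$$\mathcal Y_s(\bar x)=\big\{x:\ Ax=\bar y,\ \ x_J\in\widehat K_J\text{ for }J\in\mathcal J_s(\bar x),\ \ x_J\in K_J\text{ for all other }J\big\}.$$

For $J\in\mathcal J_s(\bar x)$ we have $0\ne\bar x_J\in K_J$, so Lemma 2(ii) applies. Thus $\mathcal Y_s(\bar x)$ is a polyhedron containing $\mathcal X$.

We also put $\mu_{\bar x}(x)=\max\{\|x_J\|:\bar x_J=0\}$, with $\max\emptyset=0$. Every solution vanishes outside $S$, so

$$\mu_{\bar x}(x)\le\|x-\bar x\|,\qquad\mu_{\hat x}(x)\le\operatorname{dist}(x,\mathcal X).\tag{6}$$

Points with a small objective gap lie close to $\mathcal Y_s(\bar x)$ in the following sense.

**Proposition 2.** *Let $\bar x\in\mathcal X$, $s\ge2$ and $\eta>0$, and let $\mathcal U$ be bounded. There is $C>0$ such that*

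$$\operatorname{dist}(x,\mathcal Y_s(\bar x))\le\eta\,\mu_{\bar x}(x)+C\Delta(x)^{1/s}\quad\text{for all }x\in\mathcal U.$$

**Proof.** By Lemma 1, the left-hand side is at most

$$\theta\Big(\|Ax-\bar y\|+\sum_{J\in\mathcal J_s(\bar x)}\operatorname{dist}(x_J,\widehat K_J)+\sum_{J\notin\mathcal J_s(\bar x)}\operatorname{dist}(x_J,K_J)\Big).$$

By (3) and the strong convexity of $h$ on compact convex sets, $\|Ax-\bar y\|\le C\Delta(x)^{1/2}$ and $\phi_J(x_J)\le C\Delta(x)$ on $\mathcal U$. Lemma 2(ii) bounds each term of the first sum by $C\Delta(x)^{1/2}$. Lemma 2(i) bounds each term of the second sum with $\pi_J\le s$ by $C\Delta(x)^{1/\pi_J}$.

Every remaining group has $s<p_J<\infty$ and $\bar x_J=0$. For such a group, Lemma 2(i) and Young's inequality give

$$\operatorname{dist}(x_J,K_J)\le C\Delta(x)^{1/p_J}\mu_{\bar x}(x)^{1-1/p_J}\le\frac{\eta}{\theta|\mathcal J|}\,\mu_{\bar x}(x)+C\Delta(x).$$

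All powers of $\Delta(x)$ in the resulting bound are at least $1/s$, and $\Delta$ is bounded on $\mathcal U$. The claim follows. □

The next two lemmas say that $F$ has small slope on $\mathcal Y_s(\bar x)$, and that flat directions detect whether this polyhedron is larger than $\mathcal X$.

**Lemma 3.** *Let $\bar x\in\mathcal X$ and $2\le s<r<\infty$, and suppose that no $p_J$ lies in $(s,r)$. There are $\rho_0\in(0,1]$ and $C>0$ such that*

$$\operatorname{dist}(0,\partial F(y))\le C\operatorname{dist}(y,\mathcal X)^{r-1}\quad\text{for all }y\in\mathcal Y_s(\bar x)\text{ with }\|y-\bar x\|\le\rho_0.$$

**Lemma 4.** *Let $s\ge2$. Then $\mathcal Y_s(\hat x)=\mathcal X$ if and only if $s\ge r^*$. If $d$ is flat and $r(d)>s$, then for all small $t>0$,*

$$\hat x+td\in\mathcal Y_s(\hat x)\qquad\text{and}\qquad\operatorname{dist}(\hat x+td,\mathcal X)\ge ct.$$

We can now prove the main result.

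**Theorem 1.** *Suppose that Assumption 1 holds.*

*(a) For every bounded set $\mathcal U$ there is $\kappa>0$ such that, for all $x\in\mathcal U$,*

$$\operatorname{dist}(x,\mathcal X)\le\kappa\,\Delta(x)^{1/r^*}\qquad\text{and}\qquad\operatorname{dist}(x,\mathcal X)\le\kappa\,\|R(x)\|^{1/(r^*-1)}.$$

*(b) Suppose that $r^*>2$. Let $d$ be a flat direction of order $r^*$, and put $x_t=\hat x+td$. As $t\downarrow0$,*

$$\operatorname{dist}(x_t,\mathcal X)=\Theta(t),\qquad\Delta(x_t)=\Theta(t^{r^*}),\qquad\|R(x_t)\|=\Theta(t^{r^*-1}).$$

*Consequently, the largest error bound exponent of (1) is $1/(r^*-1)$, and the EB condition holds if and only if $r^*=2$.*

**Proof.** (a) By Lemma 4, $\mathcal Y_{r^*}(\hat x)=\mathcal X$. Proposition 2 with $\eta=1/2$, together with (6), gives

$$\operatorname{dist}(x,\mathcal X)\le\tfrac12\operatorname{dist}(x,\mathcal X)+C\Delta(x)^{1/r^*}.$$

This proves the first inequality.

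We pass from growth to the residual in the usual way (cf. Drusvyatskiy & Lewis, 2018). The point $x^+=x+R(x)$ ranges over a bounded set, and $\nabla f(x^+)-\nabla f(x)-R(x)\in\partial F(x^+)$. By (4),

$$\Delta(x^+)\le(1+L)\|R(x)\|\operatorname{dist}(x^+,\mathcal X).\tag{7}$$

Applying the first inequality at $x^+$ yields $\operatorname{dist}(x^+,\mathcal X)^{r^*-1}\le C\|R(x)\|$. Now $\operatorname{dist}(x,\mathcal X)\le\|R(x)\|+\operatorname{dist}(x^+,\mathcal X)$, and $R$ is bounded on $\mathcal U$. The second inequality follows.

(b) Choose $s\in[2,r^*)$ so that no $p_J$ lies in $(s,r^*)$. By Lemma 4, $x_t\in\mathcal Y_s(\hat x)$ for small $t$, and $\operatorname{dist}(x_t,\mathcal X)=\Theta(t)$. Lemma 3 then gives $\operatorname{dist}(0,\partial F(x_t))=O(t^{r^*-1})$. By (4), $\|R(x_t)\|=O(t^{r^*-1})$ and $\Delta(x_t)=O(t^{r^*})$. Part (a) supplies the matching lower bounds.

The final assertion follows from (a) and (b) when $r^*>2$. When $r^*=2$, it follows from (a) and the remark after Definition 1. □

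In particular, $r^*$ does not depend on the choice of $\hat x$.

The criterion can be checked by linear programming. For curved $J$ we have $\operatorname{supp}u^J=J\cap S$, so

$$\mathcal X=\mathcal Y_s(\hat x)\cap\{x:x_{S^c}=0\}\quad\text{for every }s\ge2.\tag{8}$$

Given $\hat x$ and the vectors $u^J$, one therefore decides whether $r^*\le s$ by maximizing $\pm x_i$ over $\mathcal Y_s(\hat x)$ for each $i\notin S$.

## 4. EB Condition for $\ell_{1,p}$-Regularization

### 4.1. For $p\in(2,\infty)$, the EB Condition Fails Exactly when a Flat Direction Exists

When all groups have the same exponent $p$, every flat direction has order $p$, and for $p\in\{1,\infty\}$ no group is curved. Theorem 1 becomes the following.

**Corollary 1.** *Suppose that Assumption 1 holds and $p_J\equiv p$. If $p\in[1,2]$ or $p=\infty$, the EB condition holds. If $p\in(2,\infty)$, then:*

- *if there is no flat direction, the EB condition holds;*
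- *if there is a flat direction, the largest error bound exponent is exactly $1/(p-1)$.*

In the counterexample of Zhou et al. (2015), $A=[1,0]$ and $\hat x=(1,0)$, and $d=(0,1)$ is flat. The next example shows that failure does not require a zero column. It also shows that the exponent is not determined by $A$, $P$ and the optimal gradient.

**Example 1.** Let $p\in(2,\infty)$, and take

$$f(x)=\tfrac12\|Ax-b\|^2,\qquad A=\begin{bmatrix}1&0&1\\0&1&1\end{bmatrix},\qquad P(x)=\|(x_1,x_2)\|_p+|x_3|.$$

For $b=(3,1)$, Proposition 1 gives $\mathcal X=\{(1,0,1)\}$. The direction $(1,1,-1)$ is flat, so the exponent is $1/(p-1)$. For $b=(2,1)$, we get $\mathcal X=\{(0,0,1)\}$. Now (F3) cannot hold, so the exponent is $1$. In both cases the optimal gradient is $-(1,0,1)$.

With unequal exponents, $r^*$ can lie strictly between $2$ and $\max_Jp_J$.

**Example 2.** Let $P(x)=\|(x_1,x_2)\|_3+\|(x_3,x_4)\|_5$ and

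$$f(x)=\tfrac12\big[(x_1-2)^2+(x_3-2)^2+(x_2-x_4)^2\big].$$

Then $\mathcal X=\{(1,0,1,0)\}$, and the flat directions are the non-zero multiples of $(0,1,0,1)$. Hence $r^*=3$. If the last square is deleted from $f$, then $(0,0,0,1)$ becomes flat and $r^*=5$.

### 4.2. EB Condition Holds for Almost Every Design Matrix

Second-order growth is known to be generic under linear perturbations of a fixed problem; see, e.g., Bolte, Daniilidis & Lewis (2011). In the next theorem the exceptional set does not depend on the loss, so the responses may be chosen adversarially after $A$ is drawn. It parallels Tibshirani's (2013) uniqueness theorem for the Lasso.

**Theorem 2.** *Fix $m$ and a regularizer $P$ as in (1). There is a Lebesgue null set $\mathcal N\subset\mathbb R^{m\times n}$ with the following property. For every $A\notin\mathcal N$, every $\lambda>0$, and every $h$ for which $\min_x\{h(Ax)+\lambda P(x)\}$ satisfies Assumption 1, this problem has a unique solution and satisfies the EB condition.*

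**Proof.** Dividing the objective by $\lambda$ changes neither $\mathcal X$ nor the flat directions. By Theorem 1, we may therefore take $\lambda=1$.

Partition the unit ball of $\|\cdot\|_{q_J}$ into finitely many $C^\infty$ manifolds, which we call pieces. If $p_J\in\{1,\infty\}$, the pieces are the relative interiors of the faces. Otherwise they are the open ball and the sets

$$\{u:\|u\|_{q_J}=1,\ \operatorname{supp}u=I\},\qquad\emptyset\ne I\subseteq J.$$

For each product $\mathcal M=\prod_J\mathcal M_J$ of pieces, consider

$$\Phi(A,\xi,u)=A^T\xi+\sum_J\omega_Ju^J\quad\text{on }\mathbb R^{m\times n}\times(\mathbb R^m\setminus\{0\})\times\mathcal M.$$

This map is $C^\infty$, and its derivative in $A$ is onto $\mathbb R^n$ because $\xi\ne0$. By the parametric transversality theorem (Guillemin & Pollack, 1974, Chapter 2, §3), for almost every $A$ the derivative of $\Phi(A,\cdot,\cdot)$ is onto at every zero of that map. Let $\mathcal N$ be the union of the finitely many exceptional sets. It does not depend on $h$.

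Now fix $A\notin\mathcal N$ and $h$, and take $\bar\xi$ and $u^J$ from (2). If $\bar\xi=0$, then every $x\in\mathcal X$ satisfies $P(x)=\sum_J\omega_J\langle u^J,x_J\rangle=0$. Thus $\mathcal X=\{0\}$, no group is curved, and $r^*=2$.

Suppose that $\bar\xi\ne0$. Let $V_J$ be the tangent space at $u^J$ of the piece containing $u^J$. Since $\Phi(A,\bar\xi,u)=0$, we have

$$\operatorname{range}(A^T)+\sum_JV_J=\mathbb R^n.\tag{9}$$

If $z\in K_J$, then $u^J$ maximizes $\langle\cdot,z\rangle$ over the dual ball, and hence over its piece. Therefore $K_J\perp V_J$. For $J\in\mathcal J_2(\hat x)$, the vectors in $V_J$ vanish outside $\operatorname{supp}u^J$, so $\widehat K_J\perp V_J$ as well.

It follows that for any $y\in\mathcal Y_2(\hat x)$, the vector $y-\hat x$ is orthogonal to every $V_J$. It also lies in $\ker A$, so (9) forces $y=\hat x$. Hence $\mathcal Y_2(\hat x)=\mathcal X=\{\hat x\}$, and $r^*=2$ by Lemma 4. □

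### 4.3. A Corrected Residual Works for Every $p$

When the EB condition fails, the residual misses only the coordinates outside $S$.

**Corollary 2.** *Under Assumption 1, on every bounded set,*

$$c\big(\|R(x)\|+\|x_{S^c}\|\big)\le\operatorname{dist}(x,\mathcal X)\le C\big(\|R(x)\|+\|x_{S^c}\|\big).$$

**Proof.** The maps $R$ and $x\mapsto x_{S^c}$ are Lipschitz and vanish on $\mathcal X$. This gives the left inequality.

By (8) and Lemma 1, $\operatorname{dist}(x,\mathcal X)\le\theta\big(\operatorname{dist}(x,\mathcal Y_2(\hat x))+\|x_{S^c}\|\big)$. Proposition 2 with $\eta=1/(2\theta)$ and (6) then give

$$\operatorname{dist}(x,\mathcal X)\le C\big(\Delta(x)^{1/2}+\|x_{S^c}\|\big)$$

on bounded sets. Apply this at $x^+=x+R(x)$, and put $e=\operatorname{dist}(x^+,\mathcal X)$. By (7),

$$e\le C\big(\sqrt{e\|R(x)\|}+\|R(x)\|+\|x_{S^c}\|\big).$$

Young's inequality yields $e\le C(\|R(x)\|+\|x_{S^c}\|)$. Finally, $\operatorname{dist}(x,\mathcal X)\le e+\|R(x)\|$. □

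## 5. Convergence Rates of First-Order Methods

In this section the stepsizes satisfy $0<\underline\alpha\le\alpha_k\le1/L$. We say that a sequence $\{x^k\}$ *converges linearly* if there are $x^\infty\in\mathcal X$ and $\beta\in(0,1)$ such that, for all large $k$,

$$\Delta(x^{k+1})\le\beta\Delta(x^k)\qquad\text{and}\qquad\|x^k-x^\infty\|\le C\beta^k.$$

That is, the objective values converge Q-linearly and the iterates converge R-linearly.

### 5.1. Proximal Gradient Method

The PG method is $x^{k+1}=T_{\alpha_k}(x^k)$. Write $\varepsilon_k=\operatorname{dist}(x^k,\mathcal X)$ and $\Delta_k=\Delta(x^k)$.

By (5), the sequences $\Delta_k$, $\varepsilon_k$ and $\|x^k-\bar x\|$, for any $\bar x\in\mathcal X$, are non-increasing. Taking $z$ in (5) to be the projection of $x^k$ onto $\mathcal X$, and then summing, gives

$$\varepsilon_{k+1}^2+2\underline\alpha\Delta_{k+1}\le\varepsilon_k^2,\qquad\Delta_{k+j}\le\frac{\varepsilon_k^2}{2\underline\alpha j}\quad(j\ge1).\tag{10}$$

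The iterates are bounded and $\Delta_k\to0$, so they have a cluster point $x^\infty\in\mathcal X$. By monotonicity they converge to it. All iterates after $x^k$ stay within $\varepsilon_k$ of the projection of $x^k$ onto $\mathcal X$, so

$$\varepsilon_k\le\|x^k-x^\infty\|\le2\varepsilon_k.\tag{11}$$

Failure of the EB condition does not by itself make a PG sequence slow, because the iterates might leave the region where the slope is small. The next result shows that they keep returning to it.

**Proposition 3.** *Let $\bar x\in\mathcal X$ and $2\le s<r<\infty$, and suppose that no $p_J$ lies in $(s,r)$. There is $\rho>0$ with the following property. Suppose that a PG sequence satisfies $\mu_{\bar x}(x^k)\le2\varepsilon_k$ for all $k$, and that for some $k_0$,*

$$\|x^{k_0}-\bar x\|\le\rho,\qquad\operatorname{dist}(x^{k_0},\mathcal Y_s(\bar x))<\varepsilon_{k_0}/8.$$

*Then $\varepsilon_k\ge ck^{-1/(r-2)}$ for all large $k$.*

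**Proof.** Write $\mathcal Y=\mathcal Y_s(\bar x)$, and take $\rho\le\rho_0$, with $\rho_0$ from Lemma 3. The constants $C_1,C_2$ below do not depend on $\rho$ or on the sequence. Call an index $k\ge k_0$ *good* if $\operatorname{dist}(x^k,\mathcal Y)<\varepsilon_k/8$.

*Step 1: after a good index, the iterates move slowly.* Let $k$ be good, put $\varepsilon=\varepsilon_k\in(0,\rho]$, and let $y$ be the projection of $x^k$ onto $\mathcal Y$. Since $\bar x\in\mathcal Y$, we have $\|y-\bar x\|\le\|x^k-\bar x\|\le\rho$. Also $\operatorname{dist}(y,\mathcal X)\le9\varepsilon/8$. Lemma 3 and (4) give

$$\|T_\alpha(y)-y\|\le C_1\varepsilon^{r-1}\quad\text{for all }\alpha\in(0,1/L].$$

By nonexpansiveness, each iteration increases the distance to $y$ by at most $C_1\varepsilon^{r-1}$. Hence

$$\|x^{k+j}-x^k\|\le\varepsilon/4+jC_1\varepsilon^{r-1}\quad\text{for all }j\ge0.$$

Put $N=\lfloor\varepsilon^{2-r}/(4C_1)\rfloor$. If $\rho$ is small enough, then

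$$N\ge\frac{\varepsilon^{2-r}}{8C_1}\ge1\qquad\text{and}\qquad\varepsilon_{k+N}\ge\frac\varepsilon2.\tag{12}$$

*Step 2: the index $k+N$ is good.* By (10) and (12), $\Delta_{k+N}\le(4C_1/\underline\alpha)\varepsilon^r$. Apply Proposition 2 with $\eta=1/32$ on the unit ball around $\bar x$. This gives

$$\operatorname{dist}(x^{k+N},\mathcal Y)\le\varepsilon_{k+N}/16+C_2\varepsilon^{r/s}.$$

Since $r>s$, we may also require $C_2\rho^{r/s-1}<1/32$. The last term is then less than $\varepsilon/32\le\varepsilon_{k+N}/16$, as needed.

*Step 3: iteration.* We obtain good indices $k_0<k_1<\cdots$ with

$$\varepsilon_{k_{i+1}}\ge\varepsilon_{k_i}/2,\qquad k_{i+1}\ge\varepsilon_{k_i}^{2-r}/(8C_1).$$

For $k_{i+1}\le k\le k_{i+2}$, it follows that $\varepsilon_k\ge\varepsilon_{k_i}/4\ge\frac14(8C_1k)^{-1/(r-2)}$. □

**Theorem 3.** *Suppose that Assumption 1 holds. Every PG sequence either converges linearly, or satisfies*

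$$\|x^k-x^\infty\|=\Theta\big(k^{-1/(r-2)}\big),\qquad F(x^k)-v^*=\Theta\big(k^{-r/(r-2)}\big)\tag{13}$$

*for some $r\in\{p_J:2<p_J\le r^*\}$. If $r^*>2$, then (13) holds with $r=r^*$ for every $x^0$ in a non-empty open set. In particular, the PG method converges linearly from every initial point if and only if the EB condition holds.*

**Proof.** If some $\varepsilon_k$ is zero, the sequence is eventually constant. Assume that this is not so, and put

$$E=\{2\}\cup\{p_J:2<p_J\le r^*\}.$$

Let $r$ be the smallest element of $E$ for which

$$\inf_k\Delta_k/\varepsilon_k^r>0.\tag{14}$$

Such an element exists, because $r^*\in E$ satisfies (14) by Theorem 1(a).

*The case $r=2$.* Let $\bar x^k$ be the projection of $x^k$ onto $\mathcal X$, and take $z=x^k+t(\bar x^k-x^k)$ in (5), with $t\in(0,1)$. Convexity and (14) give

$$\Delta_{k+1}\le(1-t)\Delta_k+\frac{t^2\varepsilon_k^2}{2\underline\alpha}\le(1-t+Ct^2)\Delta_k.$$

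For a small fixed $t$, the factor is less than $1$. Together with (11) and (14), this proves linear convergence.

*Upper bounds for $r>2$.* By (10) and (14), $\varepsilon_k^2\ge\varepsilon_{k+1}^2(1+c\varepsilon_{k+1}^{r-2})$. With $a=\varepsilon_{k+1}^{r-2}$, this implies

$$\varepsilon_{k+1}^{2-r}-\varepsilon_k^{2-r}\ge\frac{1-(1+ca)^{-(r-2)/2}}{a}.$$

The right-hand side is bounded below by a positive constant for $a\in(0,\varepsilon_0^{r-2}]$. Hence $\varepsilon_k=O(k^{-1/(r-2)})$. By (10),

$$\Delta_k\le\varepsilon_{\lfloor k/2\rfloor}^2/(\underline\alpha k)=O(k^{-r/(r-2)}).$$

*Lower bounds for $r>2$.* Let $s$ be the predecessor of $r$ in $E$, so that no $p_J$ lies in $(s,r)$. By the minimality of $r$, we have $\Delta_k/\varepsilon_k^s\to0$ along a subsequence. Take $\bar x=x^\infty$. By (6) and (11), $\mu_{\bar x}(x^k)\le2\varepsilon_k$ for all $k$. Proposition 2 with $\eta=1/32$ gives

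$$\operatorname{dist}(x^k,\mathcal Y_s(\bar x))\le\varepsilon_k/16+o(\varepsilon_k)$$

along the subsequence. Since $x^k\to\bar x$, Proposition 3 applies and yields $\varepsilon_k\ge ck^{-1/(r-2)}$. Now (11) and (14) complete the proof of (13).

*The open set.* Suppose that $r^*>2$, and let $s$ be its predecessor in $E$. Take $\rho$ from Proposition 3 with $\bar x=\hat x$ and $r=r^*$. The set

$$\mathcal O=\big\{x:\|x-\hat x\|<\rho,\ \operatorname{dist}(x,\mathcal Y_s(\hat x))<\operatorname{dist}(x,\mathcal X)/8\big\}$$

is open. By Lemma 4, it contains $\hat x+td$ for small $t>0$ whenever $d$ is flat of order $r^*$. If $x^0\in\mathcal O$, then (6) and Proposition 3 give $\varepsilon_k\ge ck^{-1/(r^*-2)}$. This excludes linear convergence, and it excludes (13) for every $r<r^*$. □

For a common $p\in(2,\infty)$, the objective gap therefore decays either linearly or as $\Theta(k^{-p/(p-2)})$. No intermediate rate occurs.

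### 5.2. A Linearly Convergent Method for Every $p$

Corollary 2 suggests setting the slowly vanishing coordinates to zero. We locate them with a threshold that decreases more slowly than the error. This is the principle behind the active-set identification of Facchinei, Fischer & Kanzow (1998), and it needs no strict complementarity.

Let $\bar p$ be the largest element of $\{2\}\cup\{p_J:p_J<\infty\}$. Let $\Pi_I$ be the map that sets all coordinates outside $I$ to zero.

> **Algorithm 1: PG Method with Support Tracking**
>
> **Input:** an initial point $x^0$; set $z^0=x^0$.
>
> **For** $k=0,1,2,\dots$
>
> 1. set $x^{k+1}=\operatorname{prox}_{\alpha_kP}\big(x^k-\alpha_k\nabla f(x^k)\big)$;
> 2. set $I_k=\{i:|x_i^{k+1}|>(k+1)^{-1/\bar p}\}$;
> 3. set $z^{k+1}=\operatorname{prox}_{\alpha_kP}\big(\Pi_{I_k}(z^k-\alpha_k\nabla f(z^k))\big)$.
>
> **Output:** the sequence $\{z^k\}$.

The method requires no knowledge of $r^*$, $v^*$ or any error bound constant.

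**Theorem 4.** *Suppose that Assumption 1 holds. For all exponents $p_J\in[1,\infty]$ and every initial point, the sequence $\{z^k\}$ generated by Algorithm 1 converges linearly to a solution of (1).*

**Proof.** Let $x^\infty$ be the limit of $\{x^k\}$, and put $I=\operatorname{supp}x^\infty$. Since $r^*\le\bar p$, Theorem 3 gives $\|x^k-x^\infty\|=o(k^{-1/\bar p})$. Hence the coordinates outside $I$ eventually lie below the threshold. The coordinates in $I$ eventually lie above it, because the threshold tends to zero. Thus $I_k=I$ for all $k\ge k_1$, for some $k_1$.

If $I=\emptyset$, then $z^k=0=x^\infty$ for $k>k_1$, and we are done. Otherwise, consider the restricted problem

$$\min_{z\in\mathbb R^I}\ h(A_Iz)+\sum_{J:\,J\cap I\ne\emptyset}\omega_J\|z_{J\cap I}\|_{p_J},\tag{15}$$

where $A_I$ consists of the columns of $A$ indexed by $I$.

Since $P(\Pi_Iz)\le P(z)$ for all $z$, the map $\operatorname{prox}_{\alpha P}$ sends $\mathbb R^I$ into itself. On $\mathbb R^I$ it therefore agrees with the proximal map of the regularizer in (15). So $\{z^k\}_{k>k_1}$ is a PG sequence for (15). The gradient of the smooth part of (15) is again $L$-Lipschitz.

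Problem (15) has the form (1), and $x^\infty$ solves it. Hence it satisfies Assumption 1, its optimal value is $v^*$, and all its solutions lie in $\mathcal X$. No coordinate of $x^\infty$ in $I$ is zero, so (F3) cannot hold for (15). The order of (15) is thus $2$, and Theorem 3 applied to (15) gives linear convergence. □

The identification time $k_1$ depends on the instance and the initial point, and we do not claim a uniform bound on it.

## 6. Supplementary Material

### 6.1. Proof of Lemma 2

If $p\in\{1,\infty\}$, then $\phi$ is a maximum of finitely many linear functions, and $K=\{z:\phi(z)\le0\}$. So $K$ is a polyhedral cone, and Lemma 1 gives $\operatorname{dist}(z,K)\le C\phi(z)$. If $\|u\|_q<1$, then $\phi(z)\ge(1-\|u\|_q)\|z\|_p$, so $K=\{0\}$ and the same bound holds. In both cases, (i) follows by combining this bound with $\operatorname{dist}(z,K)\le\|z\|$.

Now let $1<p<\infty$ and $\|u\|_q=1$, so that $\|v\|_p=\langle u,v\rangle=1$. Both claimed inequalities are positively homogeneous of degree one. We may thus assume that $\|z\|_p=1$, in which case $\|z\|$ is bounded away from zero. Since $1/p+1/q=1$,

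$$\phi(z)=\sum_i\psi_i(z_i),\qquad\psi_i(t)=\frac{|t|^p}{p}+\frac{|u_i|^q}{q}-u_it.$$

By Young's inequality, $\psi_i$ is non-negative and vanishes only at $v_i$.

If $u_i\ne0$, then $\psi_i$ is smooth near $v_i$, with $\psi_i''(v_i)=(p-1)|v_i|^{p-2}>0$. Taylor's theorem and compactness give $\psi_i(t)\ge c(t-v_i)^2$ on $[-1,1]$. If $u_i=0$, then $v_i=0$ and $\psi_i(t)=|t|^p/p$. Therefore

$$\phi(z)\ge c\sum_{i:\,u_i\ne0}(z_i-v_i)^2+\frac1p\sum_{i:\,u_i=0}|z_i-v_i|^p.\tag{16}$$

Together with $\phi(v)=0$, this shows that $K=\mathbb R_+v$. Since $|z_i-v_i|\le2$ and $\pi=\max\{2,p\}$, it also gives $\phi(z)\ge c\|z-v\|^\pi$, which proves (i).

Finally, the vector that equals $v$ on $\operatorname{supp}u$ and $z$ elsewhere lies in $\widehat K$. Its squared distance from $z$ is the first sum in (16). This proves (ii). □

### 6.2. Proof of Lemma 3

Let $y\in\mathcal Y_s(\bar x)$ with $\|y-\bar x\|\le\rho_0\le1$, and put $e=\operatorname{dist}(y,\mathcal X)\le1$. Since $Ay=\bar y$, we have $\nabla f(y)=A^T\bar\xi$. For $J\notin\mathcal J_s(\bar x)$ we have $y_J\in K_J$, so $u^J$ is a subgradient of $\|\cdot\|_{p_J}$ at $y_J$.

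Let $J\in\mathcal J_s(\bar x)$, and write $p=p_J$. By hypothesis, $p\ge r$. With $v$ as in Lemma 2(ii), we have $y_J=tv+w$, where $t\ge0$ and $w$ vanishes on $\operatorname{supp}u^J$. If $\rho_0$ is small, then $t\ge\|\bar x_J\|_p/2>0$. Every solution vanishes on $J\setminus\operatorname{supp}u^J$, so $\|w\|\le e$.

Put $\nu=\|y_J\|_p=(t^p+\|w\|_p^p)^{1/p}\ge t$. The gradient of $\|\cdot\|_p$ at $y_J$ is

$$g^J=(t/\nu)^{p-1}u^J+\nu^{1-p}\big(\operatorname{sgn}(w_i)|w_i|^{p-1}\big)_{i\in J}.$$

Moreover,

$$0\le1-(t/\nu)^{p-1}\le1-(t/\nu)^p=\|w\|_p^p/\nu^p.$$

Hence $\|g^J-u^J\|\le C\|w\|^{p-1}\le Ce^{r-1}$. By (2), the vector $\sum_{J\in\mathcal J_s(\bar x)}\omega_J(g^J-u^J)$ belongs to $\partial F(y)$, and its norm is at most $Ce^{r-1}$. □

### 6.3. Proof of Lemma 4

The set $\mathcal J_s(\hat x)$ consists of the curved groups with $p_J>s$. For every curved $J$, Lemma 2 gives

$$\operatorname{supp}u^J=J\cap S,\qquad K_J=\mathbb R_+\hat x_J,\qquad\widehat K_J=\{z:z_{J\cap S}\in\mathbb R_+\hat x_{J\cap S}\}.\tag{17}$$

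Suppose that $Ad=0$. By (2), $\sum_J\omega_J\langle u^J,d_J\rangle=0$, and so

$$P'(\hat x;d)=\sum_J\omega_J\phi_J'(\hat x_J;d_J).$$

Each term is non-negative, because $\hat x_J$ minimizes $\phi_J$. If $J$ is curved, then $\phi_J$ is differentiable at $\hat x_J$, and the term is zero. If $J$ is not curved, then either $\phi_J$ is piecewise linear or $\hat x_J=0$. In both cases,

$$\phi_J(\hat x_J+td_J)=t\,\phi_J'(\hat x_J;d_J)\quad\text{for all small }t>0.$$

Hence (F1) holds if and only if $Ad=0$ and $\hat x_J+td_J\in K_J$ for all non-curved $J$ and all small $t>0$. Combining this with (17), we obtain:

> $(\ast)$ The point $\hat x+td$ lies in $\mathcal Y_s(\hat x)$ for all small $t>0$ if and only if $d$ satisfies (F1) and (F2), and $d_{J\setminus S}=0$ for every curved $J$ with $p_J\le s$.

Let $d$ be flat with $r(d)>s$. By $(\ast)$, $\hat x+td\in\mathcal Y_s(\hat x)$ for small $t>0$. All solutions vanish outside $S$, so (F3) gives

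$$\operatorname{dist}(\hat x+td,\mathcal X)\ge t\|d_{S^c}\|>0.$$

This proves the second assertion, and shows that $\mathcal Y_s(\hat x)\ne\mathcal X$ when $s<r^*$.

Conversely, let $y\in\mathcal Y_s(\hat x)\setminus\mathcal X$, and put $d=y-\hat x$. By convexity, $d$ satisfies the conditions in $(\ast)$. Since $y\notin\mathcal X$, some $J\in\mathcal J_s(\hat x)$ has $y_J\in\widehat K_J\setminus K_J$. By (17), $d_{J\setminus S}=y_{J\setminus S}\ne0$. Thus $d$ is flat with $r(d)>s$, and so $r^*>s$. □
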